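# Passive Learning of Symbolic Automata with Missing Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic automata whose guards are intervals can be identified in the limit in polynomial time. However, the known characteristic samples use the exact endpoints of the guards as letters, and over the reals an endpoint need not be a number that a sample can contain. We ask what such missing endpoints cost a learner that must be consistent with its sample. With $k$ of them, the transition structure of the target can be identified from polynomial characteristic samples, in time $N^{k+O(1)}$ on inputs of size $N$. Under the randomized Strong Exponential Time Hypothesis, no exponent below $k$ is possible. Our main result is that polynomial-time learners fail almost completely. Unless $k$-Clique has randomized algorithms whose exponent is independent of $k$, for every such learner and every $\eta>0$ there is one fixed three-state target, every sample of which extends to a sample on which the learner returns more than $N^{1-\eta}$ states. Random endpoints give such a target with probability one. If consistency is dropped, polynomial time and data suffice again.

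## 1 Introduction

Symbolic finite-state automata (SFA) read words over large or infinite alphabets, using predicates as transition labels. In the best understood case the alphabet is ordered and the predicates are intervals. This covers character ranges, delays between events and thresholds on measured quantities.

In passive learning, an algorithm receives words labeled by an unknown *target* automaton and returns an automaton *consistent* with these labels. Consistency alone is easy, since the prefix-tree automaton simply stores the sample. One therefore also asks for a *characteristic sample* (CS), whose presence in the input forces the algorithm to return the target [9,14]. Deterministic finite automata (DFA) have polynomial-time learners with CS of polynomial size, such as RPNI [18].

Verwer, de Weerdt and Witteveen [21] obtained such a learner for real-time automata, and Fisman, Frenkel and Zilles [8] for SFA over any monotonic algebra. When its input lacks a CS, the latter algorithm may fall back on the prefix-tree automaton. Habermehl and Loulergue [10] recently introduced SAI, which merges and splits states, needs a smaller CS, and has no such fallback.

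All three guarantees require the endpoints of the target's guards to occur as letters of the sample. For a real threshold this is a strong requirement. Data can bracket the threshold as tightly as we like, but only countably many numbers can be written down, so a typical threshold never appears. The exact language is then out of reach. We can still ask for the *shape* of the target, that is, the automaton up to the values of its endpoints, or merely for a small automaton explaining the data. Can a consistent learner achieve this efficiently?

In this work we answer this question, under standard complexity hypotheses. Let $N$ be the size of the sample.

- With $k$ missing endpoints, a consistent learner can identify the shape in time $N^{k+O(1)}$. A learner allowed to be inconsistent needs only polynomial time, whatever $k$ is (Theorem 1).
- A consistent learner needs exponent at least $k$, even for targets with three states (Theorem 2). Each missing endpoint thus costs a factor $N$.
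- Every consistent polynomial-time learner has a fixed three-state target on which it can be forced, infinitely often, to return more than $N^{1-\eta}$ states (Theorem 3 and Corollary 1). The prefix-tree automaton has at most $N+1$ states, so this is nearly the worst possible behavior.

The lower bounds allow characteristic samples of any size. The classical hardness results for finding small consistent automata [5,9,19] do not imply them, because there the target grows with the sample. We instead encode the solution of a hard problem in the distant digits of a fixed number of endpoints.

Section 2 gives definitions, Section 3 the algorithms, and Section 4 the lower bounds. Section 5 discusses related work and Section 6 concludes.

## 2 Preliminaries

### 2.1 Symbolic Automata

We use the interval algebra over the real domain $\mathbb D=[0,\infty[$. We write $\varepsilon$ for the empty word and $[M]$ for $\{1,\dots,M\}$.

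An **SFA** $\mathcal A=(Q,q_\iota,F,\Delta)$ has finitely many states, an initial state, final states, and finitely many transitions. The guards leaving each state are non-empty intervals $[a,b[$ that partition $\mathbb D$. All our SFA are thus deterministic, complete and neat. We write $|\mathcal A|$ for the number of transitions.

The **endpoints** of $\mathcal A$ are the bounds of its guards other than $0$ and $\infty$. They cut $\mathbb D$ into **cells** $I_0<\dots<I_j$, and $\mathcal A$ induces a DFA $D_{\mathcal A}$ over the alphabet $\{0,\dots,j\}$ of cell numbers. We call $\mathcal A$ **minimal** if $D_{\mathcal A}$ is minimal and adjacent guards of a state lead to different states. An SFA is minimized in polynomial time by minimizing $D_{\mathcal A}$ and merging guards.

**Definition 1.** The **shape** of an SFA consists of $Q$, $q_\iota$, $F$ and, for each state, the list of its successors in increasing order of guards. Shapes are compared up to renaming of states.

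### 2.2 Automata Learning

A **sample** is a finite set of words with *rational* letters, each labeled either $+$ or $-$. It is a sample **of** $\mathcal A$ if $\mathcal A$ is consistent with it. An irrational endpoint is called **missing**. The size of a sample is $\|S\|=\sum_{w\in S}(|w|+1)$, and $\langle S\rangle$ is its length in bits.

A **learner** $\Lambda$ is an algorithm mapping samples to SFA with rational endpoints. It is **consistent** if $\Lambda(S)$ is consistent with $S$ for every $S$.

**Definition 2.** Let $C$ be a sample of a minimal SFA $\mathcal A$, and let $0<\eta<1$. For the learner $\Lambda$ and the target $\mathcal A$, the sample $C$ is

- **shape-characteristic** if $\Lambda(S)$ has the shape of $\mathcal A$ for every sample $S\supseteq C$ of $\mathcal A$;
- **$\eta$-compressing** if $\Lambda(S)$ has at most $\|S\|^{1-\eta}$ states for every sample $S\supseteq C$ of $\mathcal A$.

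The second requirement is much weaker: a shape-characteristic sample becomes $\eta$-compressing once enough words are added to it.

We use the following classical result.

**Fact 1** ([9,18]). There is a polynomial-time algorithm, RPNI, which takes a finite ordered alphabet and a sample over it, and returns a consistent DFA. Every minimal DFA $D$ has a sample $CS(D)$, of size polynomial in its numbers of states and letters, such that RPNI returns a DFA equivalent to $D$ on every sample of $D$ containing $CS(D)$.

Our two hypotheses concern randomized algorithms with bounded error. We let these algorithms draw uniformly from finite sets, which fair coins simulate with negligible error.

- **SETH**: for no $\delta>0$ can satisfiability of CNF formulas with $n$ variables and $m$ clauses be decided in time $2^{(1-\delta)n}(nm)^{O(1)}$.
- Let $\kappa(k)$ be the infimum of the $c$ such that the existence of a $k$-clique in an $M$-vertex graph can be decided in time $O(M^c)$. The **Clique hypothesis** says that $\kappa$ is unbounded.

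The Clique hypothesis is the randomized, non-uniform version of $\mathrm{FPT}\ne\mathrm W[1]$. The randomized Exponential Time Hypothesis (ETH) implies $\kappa(k)=\Omega(k)$, by the reduction of [6].

## 3 Learning SFAs with Missing Endpoints

### 3.1 Certificates

We first show that the shape can be determined without seeing the endpoints. Let $\mathcal H$ be a minimal SFA and $X$ a finite set of rational letters meeting each of its cells. Let $\tau_q$ be the shortlex-least word of $X^*$ reaching the state $q$. Let $E$ contain $\varepsilon$ and, for each pair of distinct states, the shortlex-least word of $X^*$ distinguishing them. The **certificate**
$$\mathrm{Cert}(\mathcal H,X)=\{\tau_q\,d,\ \tau_q\,x\,d \mid q\in Q,\ x\in X,\ d\in E\},$$
labeled according to $\mathcal H$, has polynomial size. It is computable in polynomial time from the action of $X$ on the states.

**Lemma 1.** *If an SFA $\mathcal G$ is consistent with $\mathrm{Cert}(\mathcal H,X)$, then $|\mathcal G|\ge|\mathcal H|$. In case of equality, $\mathcal G$ has the shape of $\mathcal H$, and corresponding guards contain the same letters of $X$.*

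*Proof.* If two words of the form $\tau_q$ or $\tau_qx$ reach different states in $\mathcal H$, a suffix from $E$ shows that they reach different states in $\mathcal G$. In particular, the states $\hat q$ of $\mathcal G$ reached by the words $\tau_q$ are distinct.

Suppose that $q$ has $t$ transitions, and take any $x_1<\dots<x_t$ in $X$, one in each guard. Consecutive letters lead from $q$ to different states, so they also lead from $\hat q$ to different states. As guards are intervals, these letters lie in $t$ different guards of $\hat q$. Summing over $q$ gives $|\mathcal G|\ge|\mathcal H|$.

In case of equality, $\mathcal G$ has no further states, and $\hat q$ has exactly $t$ guards, the $i$-th of which contains $x_i$. If $x_i$ leads from $q$ to $p$, then $\tau_qx_i$ reaches no $\hat p'$ with $p'\neq p$, so it reaches $\hat p$. Initial states correspond because $\tau_{q_\iota}=\varepsilon$, and final states correspond because $\varepsilon\in E$. ∎

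### 3.2 The Algorithms

Let $X=\{x_0<\dots<x_j\}$ be a set of letters. To **lift** a DFA over $\{0,\dots,j\}$ along $X$, replace its letters by the guards
$$[0,x_1[,\ [x_1,x_2[,\ \dots,\ [x_j,\infty[$$
and minimize. The set $X$ meets every cell of the result. Both algorithms below return the prefix-tree automaton if they find no candidate.

**Algorithm 1: $\mathrm{Cut}_k(S)$.**

1. For each word $w$ of $S$ and each set $Y$ of at most $k$ letters occurring in $S$:
   - let $X=\{x_0<\dots<x_j\}$ consist of $0$, the letters of $w$, and $Y$;
   - replace each letter $x$ in $S$ by the largest $i$ with $x_i\le x$;
   - if no word receives both labels, run RPNI and lift its output along $X$ to obtain a candidate.
2. Return a candidate with the *fewest* transitions.

**Algorithm 2: $\mathrm{Certify}(S)$.**

1. For each non-empty word $w$ of $S$, with set of letters $X$:
   - run RPNI on the words of $S$ in $X^*$, with letters replaced by their ranks $0,\dots,|X|-1$;
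   - lift its output along $X$ to obtain $\mathcal H$;
   - make $\mathcal H$ a candidate if $\mathrm{Cert}(\mathcal H,X)\subseteq S$, labels included.
2. Return a candidate with the *most* transitions.

**Theorem 1.**

1. *$\mathrm{Cut}_k$ is consistent and runs in time $\|S\|^k\langle S\rangle^{O(1)}$, where the last exponent is independent of $k$. It has shape-characteristic samples of polynomial size for all targets with at most $k$ missing endpoints.*
2. *$\mathrm{Certify}$ runs in polynomial time and has shape-characteristic samples of polynomial size for all targets.*

*Proof.* The time bounds hold because there are at most $\|S\|$ choices for $w$ and $\|S\|^k$ for $Y$. Every candidate of $\mathrm{Cut}_k$ is consistent with $S$, since RPNI is consistent.

Let $\mathcal A$ be a minimal target with cells $I_0,\dots,I_j$. Choose any rationals $z_i\in I_i$ and put $Z=\{z_0,\dots,z_j\}$. Let $C$ be the sample of $\mathcal A$ consisting of

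- $CS(D_{\mathcal A})$, with each letter $i$ written as $z_i$;
- $\mathrm{Cert}(\mathcal A,Z)$;
- the word $z_0\cdots z_j$, and a word $w_0$ listing the rational endpoints of $\mathcal A$.

Its size is polynomial in $|\mathcal A|$. Let $S\supseteq C$ be a sample of $\mathcal A$. Note that lifting a DFA equivalent to $D_{\mathcal A}$ along any set of $j+1$ letters gives an SFA with the shape of $\mathcal A$.

For $\mathrm{Cut}_k$, take $w=w_0$, and let $Y$ contain the least letter of $S$ in each cell whose lower bound is missing. Every letter of $S$ is then replaced by the number of its cell. By Fact 1, the resulting candidate has the shape of $\mathcal A$. The output therefore has at most $|\mathcal A|$ transitions. It is consistent with $\mathrm{Cert}(\mathcal A,Z)$, so it has the right shape by Lemma 1.

For $\mathrm{Certify}$, the word $z_0\cdots z_j$ yields an SFA $\mathcal H$ with the shape of $\mathcal A$, in which the letters of $Z$ act as they do in $\mathcal A$. Hence $\mathrm{Cert}(\mathcal H,Z)=\mathrm{Cert}(\mathcal A,Z)$, and $\mathcal H$ is a candidate. The output $\mathcal H'$ thus satisfies $|\mathcal H'|\ge|\mathcal A|$. Since $\mathcal A$ is consistent with the certificate of $\mathcal H'$, Lemma 1 shows that they have the same shape. ∎

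*Remark.* Suppose that $S$ also contains $\mathrm{Cert}(\mathcal A,X)$, where $X$ has letters within $\delta$ of every endpoint on both sides. By Lemma 1, the endpoints returned by $\mathrm{Cut}_k$ are then correct up to $\delta$. They therefore converge along any enumeration of all rational words.

## 4 Limits of Consistent Learners

Throughout this section $k\ge2$ is fixed, and implicit constants may depend on it.

### 4.1 The Target

Let $\Omega_k=\{\theta\in\mathbb R^k\mid 0<\theta_1<\dots<\theta_k<1\}$. For $\theta\in\Omega_k$, the SFA $\mathcal T_\theta$ has the field $\mathbb F_3$ as its set of states. The state $0$ is initial and is the only final state. A letter $x$ acts by
$$z\mapsto\begin{cases}(-1)^{|\{i\,:\,\theta_i\le x\}|}\,z&\text{if }x<1,\\ z+1&\text{if }x\ge1.\end{cases}$$
We take the guards as large as possible, which makes $\mathcal T_\theta$ minimal. It has at most $k$ missing endpoints and at most $k+2$ transitions per state. We write $\mathbf 1$ for the letter $1$.

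A **frame** is a product $\prod_i[\ell_i,\ell'_i]\subseteq\Omega_k$ with rational $\ell_i<\ell'_i$. Given a frame and $M\ge2$, the **grid letters** are
$$g_{i,a}=\ell_i+\frac aM(\ell_i'-\ell_i)\qquad(i\in[k],\ 0\le a\le M).$$
Let $\Gamma$ consist of these letters and $\mathbf 1$. For a fixed frame, each has $O(\log M)$ bits. We say that $\theta$ **encodes** $\alpha\in[M]^k$ if $g_{i,\alpha_i-1}<\theta_i<g_{i,\alpha_i}$ for all $i$.

An SFA with states $\mathbb F_3$, in which $0$ is the initial and the only final state, **implements** $\alpha$ if

- the letter $\mathbf 1$ adds $1$ to the state;
- the word $g_{i,a-1}g_{i,a}$ multiplies the state by $-1$ when $a=\alpha_i$, and leaves it unchanged otherwise.

If $\theta$ encodes $\alpha$, then $\mathcal T_\theta$ implements $\alpha$.

For $u\in\{\pm1\}^M$, let $U_i(u)$ be the concatenation of the words $g_{i,a-1}g_{i,a}$ with $u_a=-1$. In an SFA implementing $\alpha$, it multiplies the state by $u_{\alpha_i}$. Consequently,
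$$\text{if a word }W\text{ adds }f\text{ to the state, then }U_i(u)\,W\,U_i(u)\text{ adds }u_{\alpha_i}f.\tag{1}$$

A **box** is a product $B=B_1\times\dots\times B_k$ of subsets of $[M]$. Put $\chi^\alpha_B=1$ if $\alpha\in B$, and $\chi^\alpha_B=0$ otherwise.

**Lemma 2.** *For every box $B$ one can construct a word $W_B\in\Gamma^*$ of length $O(M)$ which, for every $\alpha$, adds $\chi^\alpha_B$ to the state of any SFA implementing $\alpha$.*

*Proof.* Start with $W=\mathbf 1$. For $i=1,\dots,k$, replace $W$ by $(W\,U_i(u)\,W\,U_i(u))^2$, where $u_a=1$ exactly for $a\in B_i$. If the old word adds $f$, then by (1) the new one adds $2(1+u_{\alpha_i})f$. In $\mathbb F_3$ this is $f$ if $\alpha_i\in B_i$, and $0$ otherwise. Each step turns a length $\lambda$ into at most $4\lambda+8M$. ∎

The next lemma will let a single sample serve for instances of every size.

**Lemma 3.** *Suppose that the closure $\overline G$ of $G\subseteq\Omega_k$ has positive Lebesgue measure. Then there is a frame such that, for every $M$, at least $9/10$ of the tuples in $[M]^k$ are encoded by elements of $G$.*

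*Proof.* The boundary of $\Omega_k$ is null, so by Lebesgue's density theorem $\overline G$ has a density point in $\Omega_k$. A small cube around this point lies in $\Omega_k$, and $\overline G$ fills more than $9/10$ of it. Both properties survive a small perturbation making the corners rational, which gives the frame.

The sets $\{\theta\mid\theta\text{ encodes }\alpha\}$ have equal volumes and partition the frame up to a null set. At least $9/10$ of them therefore meet $\overline G$. They are open, so they meet $G$. ∎

### 4.2 Identifying the Shape

**Theorem 2.** *Assume SETH. Let $\Lambda$ be a consistent learner running in time $O(\langle S\rangle^c)$ with $c<k$. Then for almost every $\theta\in\Omega_k$, the target $\mathcal T_\theta$ has no shape-characteristic sample for $\Lambda$.*

*Proof.* We may assume $c\ge1$. For a sample $C$, let $G_C$ be the set of $\theta$ such that $C$ is shape-characteristic for $\mathcal T_\theta$. There are countably many samples, so it suffices to show that every $\overline{G_C}$ is null. Suppose that one is not, and fix this $C$ and a frame given by Lemma 3. These finite data are built into the following satisfiability algorithm.

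Take a formula with $m$ clauses and $n$ variables, padded so that $k$ divides $n$. Negate each variable with probability $1/2$, so that a fixed satisfying assignment becomes uniformly distributed. Split the variables into $k$ equal groups. Assignments are then tuples in $[M]^k$, where $M=2^{n/k}$, and those falsifying a given clause form a box. Let $S$ consist of $C$ and

1. the word $W_B$, labeled $+$, for the box $B$ of each clause;
2. each grid letter as a one-letter word, labeled $+$;
3. the words $\mathbf 1^p\,w\,\mathbf 1^q$ with $0\le p,q\le2$, where $w$ is $\varepsilon$, $\mathbf 1$, $gg$ for a grid letter $g$, or $g_{i,0}g_{i,M}$ for some $i$.

For every $\theta$ in the interior of the frame, these four kinds of $w$ map a state $z$ of $\mathcal T_\theta$ to $z$, $z+1$, $z$ and $-z$ respectively. We label the words of item 3 accordingly. Answer "satisfiable" if no word has both labels and $\Lambda(S)$ has three states with at most $k+2$ transitions each.

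If the formula is satisfiable, then with probability at least $9/10$ some $\theta\in G_C$ encodes a satisfying assignment. In that case $S$ is a sample of $\mathcal T_\theta$ containing $C$, and the answer is correct.

Conversely, suppose that the answer is "satisfiable", and consider $\Lambda(S)$. By item 3 with $w=\varepsilon$, the words $\varepsilon,\mathbf 1,\mathbf 1^2$ reach three different states. Name them $0,1,2$. For $q\le2$, the state $z$ accepts $\mathbf 1^q$ exactly when $z+q=0$ in $\mathbb F_3$. These suffixes identify the states, so each $w$ of item 3 acts as described above.

In particular, a grid letter $g$ acts as a permutation, because $gg$ acts as the identity. It fixes $0$ by item 2, so it multiplies the state by a sign $\sigma(g)$. Since $\sigma(g_{i,0})\ne\sigma(g_{i,M})$, the sign changes an odd number of times along each of the $k$ sequences $g_{i,0},\dots,g_{i,M}$. The state $1$ has at most $k+2$ transitions, so there are at most $k+1$ changes in total. Each sequence thus has exactly one change, which means that $\Lambda(S)$ implements some $\alpha$. By item 1 and Lemma 2, $\alpha$ satisfies every clause.

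Finally, $\langle S\rangle=O(mM\log M)$, so the algorithm takes time $2^{cn/k}(nm)^{O(1)}$. This contradicts SETH. ∎

### 4.3 Masking

The previous proof reads a solution off a three-state hypothesis. We now need samples that defeat arbitrary hypotheses with almost as many states as the sample has letters.

A **box system** consists of a finite indexed family $\mathcal B$ of boxes, including $\top=[M]^k$, and of homogeneous linear equations over $\mathbb F_3$ in unknowns $(\mu_B)_{B\in\mathcal B}$. Let $R\subseteq\mathbb F_3^{\mathcal B}$ be the span of their coefficient vectors, so that $R^\perp$ is the set of vectors satisfying them. A tuple $\alpha$ **solves** the system if $\chi^\alpha=(\chi^\alpha_B)_B$ lies in $R^\perp$. A **pseudo-solution** is any $\mu\in R^\perp$ with $\mu_\top\neq0$.

Let $\mathcal B_i$ be the family of boxes whose $i$-th side is a singleton, and write $B[i]$ for the element of that side. The **lists** of $\mu$ are
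$$L_i(\mu)=\{B[i]\mid B\in\mathcal B_i,\ \mu_B\ne0\}\qquad(i\in[k]).$$
The system is **$r$-wide** if every pseudo-solution has a list with more than $r$ elements. By contrast, the lists of $\chi^\alpha$ have at most one element.

The idea is to mask coefficients with random signs $u$. By (1), the target applies the relevant sign without storing $u$. An automaton imitating a pseudo-solution would have to remember $u$ on a whole list.

**Lemma 4.** *Fix a frame. Given a box system, a basis of $R$ and $s\ge2$, one can draw a set $S'$ of labeled words over $\Gamma$, of size $O(M^2|\mathcal B|^2s\log s)$ and in time within a polylogarithmic factor of this bound, such that:*

1. *if $\alpha$ solves the system, every SFA implementing $\alpha$ is consistent with $S'$;*
2. *if the system is $r$-wide and $2^r\ge9s^6$, then with probability at least $3/4$ no SFA with at most $s$ states is consistent with $S'$.*

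*Proof.* For $y\in\mathbb F_3^{\mathcal B}$, let $W(y)$ be the concatenation, in a fixed order, of $y_B\in\{0,1,2\}$ copies of each $W_B$. It has length $O(M|\mathcal B|)$, and it adds $y\cdot\chi^\alpha$ in any SFA implementing $\alpha$.

*Construction.* A **round of type $i$** is the word $U_i(u)W(v)U_i(u)$, where $u$ is uniform in $\{\pm1\}^M$ and $v$ is independent and uniform among the vectors supported on $\mathcal B_i$. Its **value** is the vector $u*v$ given by $(u*v)_B=u_{B[i]}v_B$ on $\mathcal B_i$, and by $0$ elsewhere.

Let $t=|\mathcal B|+2$. For $b\in\{0,1\}$, draw a **$b$-word** as follows. Write $t$ rounds of type $1$, then $t$ of type $2$, and so on up to type $k$, all independent. Let $V$ be the sum of their values. Draw $\rho$ independently and uniformly from $R$, and append
$$W(b\,e_\top+\rho-V),$$
where $e_\top$ is the unit vector of $\top$. A $b$-word has length $O(M|\mathcal B|^2)$.

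The set $S'$ consists of $s+s|\Gamma|\lceil\log_2s\rceil+2$ independent pairs. Each pair is made of a $0$-word labeled $+$ and an independent $1$-word labeled $-$. Since $|\Gamma|=O(M)$, the bounds on size and time follow.

*Proof of 1.* If $\alpha\in B\in\mathcal B_i$, then $B[i]=\alpha_i$. By (1), a round therefore adds $u_{\alpha_i}(v\cdot\chi^\alpha)=(u*v)\cdot\chi^\alpha$. A $b$-word adds $(b\,e_\top+\rho)\cdot\chi^\alpha=b$ in total, so it is accepted exactly when $b=0$.

*Proof of 2.* Fix a DFA over $\Gamma$ with $s$ states, and let $p_b$ be the probability that it accepts a $b$-word. We show that $|p_0-p_1|\le2/9$.

Let $P_w$ be the $0/1$ transition matrix of a word $w$. Let $\iota$ be the row vector of the initial state, $f$ the column vector of the final states, and $\omega$ a primitive cube root of unity. Fourier expansion on $\mathbb F_3^{\mathcal B}$ gives
$$P_{W(y)}f=\sum_\mu\omega^{\mu\cdot y}f_\mu,\qquad\text{where } f_\mu=\mathbb E_y\big[\omega^{-\mu\cdot y}P_{W(y)}f\big].$$
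The entries of $f_\mu$ have modulus at most $1$. Substitute $y=b\,e_\top+\rho-V$. Averaging over $\rho$ removes every $\mu\notin R^\perp$, and independence of the rounds gives
$$p_b=\sum_{\mu\in R^\perp}\omega^{b\mu_\top}\ \iota\,K_1(\mu)^t\cdots K_k(\mu)^t\,f_\mu,\tag{2}$$
where
$$K_i(\mu)=\mathbb E_{u,v}\big[\omega^{-\mu\cdot(u*v)}\,P_{U_i(u)}P_{W(v)}P_{U_i(u)}\big].$$
We measure matrices by their largest absolute row sum. This norm is submultiplicative, and $\|K_i(\mu)\|\le1$ because every $P_w$ has norm $1$.

Expand an entry of $K_i(\mu)$ according to the states before and after $W(v)$. This writes it as a sum of $s^2$ terms of the form
$$\xi=\mathbb E_{u,v}\big[\phi(u)\,\psi(v)\,\omega^{-\mu\cdot(u*v)}\big],$$
where $\phi$ and $\psi$ take values in $\{0,1\}$. By the Cauchy–Schwarz inequality, with $u'$ an independent copy of $u$,
$$|\xi|^2\le\mathbb E_v\Big|\mathbb E_u\,\phi(u)\,\omega^{-\mu\cdot(u*v)}\Big|^2=\mathbb E_{u,u'}\Big[\phi(u)\phi(u')\ \mathbb E_v\,\omega^{\sum_{B\in\mathcal B_i}\mu_B(u'_{B[i]}-u_{B[i]})v_B}\Big].$$
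The last expectation over $v$ is $1$ if $u$ and $u'$ agree on $L_i(\mu)$, and $0$ otherwise. Hence $|\xi|^2\le2^{-|L_i(\mu)|}$, and
$$\|K_i(\mu)\|\le s^3\,2^{-|L_i(\mu)|/2}.$$

As the system is $r$-wide and $2^{r/2}\ge3s^3$, every pseudo-solution $\mu$ has an index $i$ with $\|K_i(\mu)\|\le1/3$. Its term in (2) then has modulus at most $3^{-t}$. The remaining terms have $\mu_\top=0$ and do not depend on $b$. Thus
$$|p_0-p_1|\le2\cdot3^{|\mathcal B|}\cdot3^{-t}=2/9.$$

The DFA labels one pair correctly with probability
$$p_0(1-p_1)\le\Big(\frac{1+p_0-p_1}2\Big)^2\le\Big(\frac{11}{18}\Big)^2<\frac12.$$
On $\Gamma^*$, every SFA with at most $s$ states behaves as one of the $2^ss^{s|\Gamma|}$ DFA with state set $[s]$ and initial state $1$. By the choice of the number of pairs, the probability that one of these is consistent with $S'$ is at most $1/4$. ∎

### 4.4 Encoding Cliques

We next need wide systems whose size has an exponent independent of $k$.

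**Lemma 5.** *Given a graph on $[M]$ with $M\ge4$, and $r\ge1$, one can construct a box system with at most $M^2(r\log_2 M)^{O(k)}$ boxes and equations such that:*

1. *every tuple listing a $k$-clique solves the system;*
2. *if the graph has no $k$-clique, the system is $r$-wide.*

*Proof.* Let $\mathcal P$ be the set of the first $(kr)^2\lceil\log_2M\rceil$ primes. Each of them is $O(|\mathcal P|^2)$. Besides $\top$, we take for each $p\in\mathcal P$ and $\gamma\in\mathbb Z_p^k$ the box
$$B^{p,\gamma}=\{\alpha\mid\alpha_h\equiv\gamma_h\ (\mathrm{mod}\ p)\text{ for all }h\in[k]\}.$$
For $i<j$ and each ordered pair $(a,a')$ of adjacent vertices with $a\equiv\gamma_i$ and $a'\equiv\gamma_j$ modulo $p$, we also take the box $B^{p,\gamma}_{i,j,a,a'}$. It is obtained from $B^{p,\gamma}$ by shrinking the $i$-th side to $\{a\}$ and the $j$-th side to $\{a'\}$. The equations are
$$\mu_\top=\sum_\gamma\mu_{B^{p,\gamma}}\qquad\text{for each }p,\tag{3}$$
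$$\mu_{B^{p,\gamma}}=\sum_{(a,a')}\mu_{B^{p,\gamma}_{i,j,a,a'}}\qquad\text{for each }p,\ \gamma\text{ and }i<j.\tag{4}$$
The size bound is immediate. In each equation, the boxes on the right are disjoint subsets of the box on the left, and they cover all the cliques that it contains. This proves 1.

For 2, let $\mu$ be a pseudo-solution whose lists all have at most $r$ elements. We find a clique. The union $L$ of the lists has at most $kr$ elements. The product of their positive differences is less than $M^{(kr)^2}$, so it has fewer than $|\mathcal P|$ prime divisors. Hence the elements of $L$ are distinct modulo some $p\in\mathcal P$.

By (3), there is a $\gamma$ with $\mu_{B^{p,\gamma}}\ne0$. By (4), for all $i<j$ there are adjacent vertices $a\in L_i(\mu)$ and $a'\in L_j(\mu)$ with $a\equiv\gamma_i$ and $a'\equiv\gamma_j$. Thus each $\gamma_i$ is the residue of an element $\alpha_i$ of $L$, which is unique by the choice of $p$. It follows that $a=\alpha_i$ and $a'=\alpha_j$. The vertices $\alpha_1,\dots,\alpha_k$ are pairwise adjacent, so they form a $k$-clique. ∎

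### 4.5 The Main Theorem

**Theorem 3.** *Let $\Lambda$ be a consistent learner running in time $O(\langle S\rangle^c)$ with $c\ge1$. Let $0<\eta<1$, and let $k$ satisfy $\kappa(k)>15c/\eta$. Then for almost every $\theta\in\Omega_k$, the target $\mathcal T_\theta$ has no $\eta$-compressing sample for $\Lambda$.*

*Proof.* Let $G_C$ now be the set of $\theta$ such that $C$ is $\eta$-compressing for $\mathcal T_\theta$. As before, it suffices to show that every $\overline{G_C}$ is null. Suppose that one is not, and fix this $C$ and a frame given by Lemma 3. We decide $k$-Clique on graphs with $M$ vertices, where $M$ may be assumed large. Put
$$d=\lceil7/\eta\rceil,\qquad s=M^d,\qquad r=\lceil\log_2(9s^6)\rceil=O(\log M).$$

Permute the vertices at random and build the system of Lemma 5. It has $M^2(\log M)^{O(1)}$ boxes and equations, so a basis of $R$ can be found in time $M^6(\log M)^{O(1)}$. Draw $S'$ by Lemma 4 and put $S=C\cup S'$. Answer "yes" if no word has both labels and $\Lambda(S)$ has at most $s$ states.

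The size of $S$, its length in bits and the time to construct it are all at most $M^{d+6}(\log M)^{O(1)}\le M^{d+7}$. Since $\eta d\ge7$,
$$\|S\|^{1-\eta}\le M^{(d+7)(1-\eta)}\le s.\tag{5}$$

Suppose that the graph has a $k$-clique. After the permutation, a fixed listing of this clique is uniform among the tuples with distinct entries. These form a fraction $1-O(1/M)$ of $[M]^k$. With probability at least $4/5$, the listing is therefore encoded by some $\theta\in G_C$. By the first parts of Lemmas 4 and 5, $S$ is then a sample of $\mathcal T_\theta$. It contains $C$, so the answer is "yes" by (5).

Suppose that the graph has no $k$-clique. By the second parts of the same lemmas, with probability at least $3/4$ no SFA with at most $s$ states is consistent with $S$. As $\Lambda$ is consistent, the answer is then "no".

The running time is $O(M^{c(d+7)})$, and $d+7\le7/\eta+8\le15/\eta$. Hence $\kappa(k)\le15c/\eta$, a contradiction. ∎

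**Corollary 1.** *Assume the Clique hypothesis. For all $c\ge1$ and $0<\eta<1$ there is a $k$ such that almost every $\theta\in\Omega_k$ has the following property. For every consistent learner $\Lambda$ running in time $O(\langle S\rangle^c)$, some enumeration of all rational words, labeled by $\mathcal T_\theta$, has infinitely many initial segments $S$ for which $\Lambda(S)$ has more than $\|S\|^{1-\eta}$ states. Under ETH one can take $k=O(c/\eta)$.*

*Proof.* Choose $k$ with $\kappa(k)>15c/\eta$. There are countably many learners, so almost every $\theta$ satisfies the conclusion of Theorem 3 for all of them at once. Every sample of $\mathcal T_\theta$ then extends to a sample $S$ for which $\Lambda(S)$ has more than $\|S\|^{1-\eta}$ states. Fix a list of all rational words. Alternately append its first unused word and perform such an extension. ∎

*Remark.* The proofs show that each $G_C$ has a null closure, so it is also nowhere dense. The obstacle therefore concerns rational targets too: under the assumptions of Theorem 3, no sample is $\eta$-compressing for all rational $\theta$ in a non-empty open set, however small.

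*Remark.* Some complexity hypothesis is necessary. If $\mathrm P=\mathrm{NP}$, a consistent SFA with the fewest transitions can be found in polynomial time. By Lemma 1, certificates are shape-characteristic for this learner.

## 5 Comparison to Earlier Results

The characteristic samples of Fisman *et al.* [8] and of Habermehl and Loulergue [10] contain the lower bound of every guard. The analysis of Verwer *et al.* [21] uses integer endpoints. On rational data these results cover targets with no missing endpoint, which is the case $k=0$ of Theorem 1. The negative result of [8] on passive learning concerns the propositional algebra, whereas ours hold for intervals. SAI is shown in [10] to be consistent and polynomial, so Corollary 1 applies to it. It applies equally to any consistent polynomial-time choice of merges and splits, including the evidence-driven variants suggested there. In active learning, rational endpoints can instead be located by queries [11].

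Finding a smallest consistent DFA is NP-hard [9], and Pitt and Warmuth [19] excluded approximation within any polynomial of the optimum. Chalermsook, Laekhanukit and Nanongkai [5] proved the tight gap in terms of sample size: it is NP-hard to distinguish samples admitting a DFA with $N^\eta$ states from samples requiring $N^{1-\eta}$. In these results, as in the cryptographic ones [16], the target grows with the instance. This is unavoidable, since RPNI eventually succeeds on every fixed DFA. Over an ordered alphabet and under a stronger hypothesis, Theorem 3 obtains the same bound $N^{1-\eta}$ with a single target of constant size, and after any finite amount of helpful data.

Harviainen, Sommer and Sorge [13] prove W[1]-hardness of adjusting the thresholds of a given decision tree to minimize errors. Their problem is fixed-parameter tractable in the size of the tree plus the number of errors. Our lower bounds hold for error-free data, and Theorem 3 leaves the structure of the hypothesis free. That consistency can obstruct efficient learning in the limit is known for pattern languages [22], where Stephan, Yoshinaka and Zeugmann [20] related it to non-uniform W[1]-hardness. For patterns, even membership is NP-complete. For SFA, evaluating a hypothesis and finding a consistent one are both easy.

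Several of our tools are borrowed.

- Certificates are observation tables in the style of Gold [9].
- Lemma 2 uses the conjugation trick of Barrington's width-3 branching programs [2].
- Extracting short lists from solutions of linear systems follows Arora *et al.* [1]. Hashing was used to create parameterized gaps by Marx [17].
- Lemma 4 resembles witness encryption, in that a bit can be read with a solution and is hidden when there is none. Constructions from weight or rank gaps exist in generic groups [3,12], and Hirahara [15] used secret sharing to prove hardness of learning.
- The Cauchy–Schwarz estimate is the usual inner-product argument [7], and the final union bound is Occam's razor [4].

## 6 Conclusion and Future Work

One may ask a learner for interval automata to be consistent, to run in polynomial time, and to do without exact endpoints. Any two of these requirements can be met, by [8,10] and Theorem 1. Under the Clique hypothesis all three cannot, even if identification is weakened to saving a factor $N^\eta$ over storing the sample. Under SETH, the optimal exponent for consistent identification with $k$ missing endpoints is $k$, up to an additive constant.

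Three questions remain open.

1. Our hard samples are chosen adversarially, as the definition of a characteristic sample permits. For which distributions on words can a consistent polynomial-time learner identify the shape almost surely?
2. Our targets compute in the symmetric group on three points. Does Theorem 3 hold for targets with two states, or for counter-free targets?
3. Lemma 4 uses determinism of the hypothesis. Does the bound $N^{1-\eta}$ persist for learners returning nondeterministic SFA?
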